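# Differentially Private Online Task Assignment on Trees: A Short Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tao et al. (ICDE 2020) protect the locations of $k$ tasks and $n\ge k$ workers with an $\epsilon$-Geo-Indistinguishable mechanism on a random tree over $N$ predefined points, and assign tasks greedily. Their main theorem states a competitive ratio of $O(\epsilon^{-4}\log N\log^2k)$ under random arrival order. We give a short analysis of the same scheme, based on one exchange step and one moment bound. Suppose the predefined points are at least unit distance apart. We bound the expected cost on every instance, with an additive term. For $\epsilon\le1$, the stated ratio follows under two conditions: the optimal cost per task is at least a constant times the larger of 1 and the rounding error, and $\log(n/k)=O(\epsilon^{-3}\log N\log^2k)$. If users occupy distinct predefined points, both conditions hold and the ratio improves to $O(\epsilon^{-1}\log N\log k)$. Neither condition can be dropped, whatever private mechanism and assignment algorithm are used. In particular, the theorem is false in its printed, unconditional form.**

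## I. Introduction

A spatial crowdsourcing server assigns each arriving task to a nearby worker. If the server is untrusted, users randomize their locations before reporting them, and the assignment must be made from the reports. The question is how much extra travel this causes.

Tao, Tong, Zhou, Shi, Chen and Xu [1] address it with Hierarchically Well-Separated Trees (HSTs). Each user reports a noisy leaf of a public tree, and each task receives the free worker whose report is nearest. They show that the reports are $\epsilon$-Geo-Indistinguishable [2] in the tree metric. Their main theorem [1, Theorem 3] states a competitive ratio of $O(\epsilon^{-4}\log N\log^2k)$ in the random order model.

Their proof combines five ingredients: the tree embedding of [3], a lower estimate and an upper estimate for noisy distances (each a case analysis over subtrees), the competitive analysis of Meyerson et al. [4], and a reduction to binary trees. We keep the embedding and replace the other four by two lemmas of a few lines each.

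The printed theorem ranges over all instances, and in that form it is false, so we do not prove it verbatim. We prove a bound valid on all instances, derive the stated ratio under two conditions, and show that neither condition can be removed. Throughout, the predefined points are at least unit distance apart and there are at least as many workers as tasks. Our contributions are as follows.

- We show that greedy assignment on an ultrametric is $H_k$-competitive in random order, for every online tie-breaking rule (Lemma 1). Here $H_k=\sum_{i=1}^k1/i$. The proof adapts an induction of [5], [6].
- We analyze the unmodified scheme of [1] for every branching factor (Theorem 2). For $\epsilon\le1$, the stated ratio holds when the optimum is not too small and the surplus of workers is not too large (conditions (A) and (B) in Sec. II-B). For users at distinct predefined points, we save a factor of $\epsilon^{-3}\log k$.
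- We show that if either condition is dropped, no Geo-Indistinguishable scheme attains the stated ratio (Theorem 3).

Sec. II fixes the model, Sec. III gives the proof, and Sec. IV gives the counterexamples. Sec. V discusses earlier work and Sec. VI concludes.

## II. Problem Definition

### A. Interaction Model

There are $n$ workers and $k\ge1$ tasks, together called *users*, located in the plane with Euclidean distance $d$. Workers are present from the start. Tasks arrive in uniformly random order, and each must at once receive a free worker. Since every task is served, $k\le n$.

A public set $V$ contains $N\ge2$ predefined points at pairwise distance at least 1. This is the normalization under which the tree of [1] has one point per leaf. Each user $u$ rounds its location to a nearest point $x_u\in V$ and sends the server an independently randomized report $x'_u$. Several users may round to the same point. The *rounding error* is $\eta=\max_u d(u,x_u)$.

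### B. Evaluation Criteria

**Definition 1** (Geo-Indistinguishability [2]). *A mechanism $\mathcal M$ that reports $z$ on input $x$ with probability $\mathcal M(x)(z)$ is $\epsilon$-Geo-I for a metric $\rho$ if $\mathcal M(x)(z)\le e^{\epsilon\rho(x,y)}\mathcal M(y)(z)$ for all $x,y,z$.*

A *matching* $M$ gives each task $t$ a distinct worker $M(t)$, and costs $d(M)=\sum_td(t,M(t))$. Let $M_{\mathcal A}$ be the server's matching. Let $M^*$ be a fixed cheapest matching, and write $\mathrm{OPT}=d(M^*)$.

**Definition 2** (Competitive Ratio). *The competitive ratio on a class of instances is the supremum of $\mathbb E[d(M_{\mathcal A})]/\mathrm{OPT}$ over the class. The expectation is over the tree, the reports, the arrival order and the server's choices.*

Inside asymptotic notation, $\log k$ and $\log N$ are taken to be at least 1. For statements about ratios we take $\epsilon\le1$, since the bound of [1] tends to zero as $\epsilon\to\infty$. The two conditions are:

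- **(A)** $\mathrm{OPT}=\Omega\big((1+\eta)k\big)$.
- **(B)** $\log(n/k)=O(\epsilon^{-3}\log N\log^2k)$.

Condition (A) holds, for example, if users lie on predefined points and no task coincides with a worker. Condition (B) holds whenever $n$ is polynomial in $N$ and $k$, and in particular when $n=k$.

## III. Analysis of the Tree-Based Solution

### A. Overview

The tree, mechanism and algorithm below are those of [1]. The reports are leaves of a tree and so lie in an ultrametric, where greedy assignment is easy to analyze. To pass between reports and true leaves, we charge each matched user the distance by which its report moved.

### B. Construction of HST

Let $D=\lceil\log_2(2\operatorname{diam}V)\rceil$. Draw a uniform permutation $\pi$ of $V$ and an independent uniform $\beta\in[\frac12,1)$. The root, at level $D$, is the cluster $V$. For $i=D-1,\dots,0$, label each point by the first point in $\pi$ within distance $\beta2^i$ of it. Split each cluster of level $i+1$ according to these labels, and attach the parts by edges of length $2^{i+1}$. The clusters of level 0 are the single points of $V$.

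Let $c$ be the largest number of children of a node, so that $2\le c\le N$. Add fake nodes to obtain a complete $c$-ary tree $\mathcal T$. Two leaves whose lowest common ancestor is at level $i$ have tree distance
$$\ell_i=2^{i+2}-4 .$$
Since $\ell_i$ increases with $i$, the tree distance $d_{\mathcal T}$ on leaves is an *ultrametric*:
$$d_{\mathcal T}(x,z)\le\max\{d_{\mathcal T}(x,y),\,d_{\mathcal T}(y,z)\}.$$
From any leaf there are $q_i$ leaves at distance $\ell_i$, where $q_0=1$ and $q_i=(c-1)c^{i-1}$ for $1\le i\le D$.

The one external result we use is the embedding theorem of Fakcharoenphol, Rao and Talwar [3], which [1] also uses: for all $x,y\in V$,
$$d(x,y)\le d_{\mathcal T}(x,y)\ \text{ always},\qquad \mathbb E[d_{\mathcal T}(x,y)]\le16H_N\,d(x,y).\tag{1}$$
The Appendix recalls their argument with these constants.

### C. Privacy Mechanism on HST

A user at leaf $x$ reports leaf $z$ with probability
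$$\mathcal M(x)(z)=\frac{e^{-\epsilon d_{\mathcal T}(x,z)}}{Z},\qquad Z=\sum_{i=0}^Dq_ie^{-\epsilon\ell_i}\ge1.\tag{2}$$
This is the distribution of [1, Eqs. (3)–(4)], written as an exponential mechanism [7], [8].

**Theorem 1** ([1, Theorem 1]). *$\mathcal M$ is $\epsilon$-Geo-I for $d_{\mathcal T}$.*

*Proof.* $Z$ does not depend on $x$, so $\mathcal M(x)(z)/\mathcal M(y)(z)=e^{\epsilon(d_{\mathcal T}(y,z)-d_{\mathcal T}(x,z))}\le e^{\epsilon d_{\mathcal T}(x,y)}$. □

### D. Effectiveness of Task Assignment

**Greedy Algorithm** ([1, Alg. 4]). When task $t$ arrives, assign it a free worker $w$ minimizing $d_{\mathcal T}(x'_t,x'_w)$. Ties may be broken by any online rule, meaning one that does not see the order of future arrivals.

**Competitive Ratio Analysis.** The first lemma handles the arrival order and the second handles the noise.

**Lemma 1.** *Fix positions of $k$ tasks and at least $k$ workers in an ultrametric $\rho$, and let $M$ be any matching. If the tasks arrive in uniformly random order and each takes a nearest free worker, the expected total cost is at most $H_k\,\rho(M)$.*

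*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $t$ be the first task and $w$ the worker it takes. Then $\rho(t,w)\le\rho(t,M(t))$. Since $t$ is uniform, this step costs at most $\rho(M)/k$ in expectation.

Delete the pair $(t,M(t))$ from $M$. If $w=M(s)$ for another task $s$, give $M(t)$ to $s$ instead. The new pair costs no more than the two pairs removed, because
$$\rho(s,M(t))\le\max\{\rho(s,w),\,\rho(w,t),\,\rho(t,M(t))\}\le\rho(s,M(s))+\rho(t,M(t)).$$
In either case, the other $k-1$ tasks have a matching to free workers of cost at most $\rho(M)$. Given $t$ and $w$, their order is still uniform. By induction they cost at most $H_{k-1}\,\rho(M)$ in expectation. □

Let $\delta_u=d_{\mathcal T}(x_u,x'_u)$ be the *displacement* of user $u$.

**Lemma 2.** *Fix the tree and a group of $p\ge k$ users. Let $S$ consist of $k$ of them, chosen in any way, possibly depending on the reports. Then*
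$$\mathbb E\sum_{u\in S}\delta_u\le\frac{2k}{\epsilon}\ln\frac{(N+1)p}{k}.$$

*Proof.* For $i\ge1$ we have $q_i\le cq_{i-1}$ and $\ell_i/2\ge\ell_{i-1}$. Hence, for every user $u$,
$$\mathbb E\,e^{\epsilon\delta_u/2}=\frac1Z\sum_{i=0}^Dq_ie^{-\epsilon\ell_i/2}\le\frac1Z\Big(1+c\sum_{i=1}^Dq_{i-1}e^{-\epsilon\ell_{i-1}}\Big)\le1+c\le N+1.$$
Apply Jensen's inequality, and then extend the sum from $S$ to the whole group:
$$\exp\Big(\frac{\epsilon}{2k}\,\mathbb E\sum_{u\in S}\delta_u\Big)\le\mathbb E\Big[\frac1k\sum_{u\in S}e^{\epsilon\delta_u/2}\Big]\le\frac{(N+1)p}{k}.$$
Taking logarithms gives the claim. □

**Theorem 2.** *In the model of Sec. II-A, the greedy algorithm on the reports of $\mathcal M$ satisfies the following.*

*(i) For every instance and every $\epsilon>0$,*
$$\mathbb E[d(M_{\mathcal A})]\le16H_NH_k(\mathrm{OPT}+2k\eta)+2k\eta+\frac{2k}{\epsilon}\Big((2H_k+2)\ln(N+1)+\ln\frac nk\Big).$$

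*(ii) For $\epsilon\le1$, the competitive ratio under (A) is*
$$O\Big(\frac{\log N\log k+\log(n/k)}{\epsilon}\Big).$$
*Under (A) and (B) it is therefore $O(\epsilon^{-4}\log N\log^2k)$.*

*(iii) For $\epsilon\le1$ and users at distinct predefined points, the ratio is $O(\epsilon^{-1}\log N\log k)$.*

*Proof.* Fix the tree, and put $b=\frac{2k}{\epsilon}\ln(N+1)$. For a matching $M$, let $d_{\mathcal T}(M)$ be its tree cost between the true leaves $x_u$, and $d'_{\mathcal T}(M)$ its tree cost between the reports $x'_u$. By the triangle inequality, these differ by at most the total displacement of the $2k$ matched users. Then
$$\begin{aligned}
\mathbb E[d_{\mathcal T}(M_{\mathcal A})]&\le\mathbb E[d'_{\mathcal T}(M_{\mathcal A})]+2b+\tfrac{2k}{\epsilon}\ln\tfrac nk,\\
\mathbb E[d'_{\mathcal T}(M_{\mathcal A})]&\le H_k\,\mathbb E[d'_{\mathcal T}(M^*)],\\
\mathbb E[d'_{\mathcal T}(M^*)]&\le d_{\mathcal T}(M^*)+2b.
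\end{aligned}\tag{3}$$
The first line is Lemma 2 for the tasks ($p=k$) and for the workers that greedy selects ($p=n$). The second is Lemma 1 conditioned on all the reports, which are independent of the arrival order. The third is Lemma 2 for the tasks and for the fixed workers of $M^*$ ($p=k$ both times).

Rounding changes the Euclidean cost of any matching by at most $2k\eta$. So (1) gives
$$d(M_{\mathcal A})\le d_{\mathcal T}(M_{\mathcal A})+2k\eta,\qquad\mathbb E[d_{\mathcal T}(M^*)]\le16H_N(\mathrm{OPT}+2k\eta).$$
Chaining (3) and averaging over the tree proves (i).

For (ii), divide by $\mathrm{OPT}$ and note that $k$ and $k\eta$ are $O(\mathrm{OPT})$ by (A). In (iii) we have $\eta=0$, $\mathrm{OPT}\ge k$ and $n\le N$, so (ii) applies with $\log(n/k)\le\log N$. □

## IV. Necessity of the Conditions

This section is not used in the proof above. It explains why Theorem 2 has hypotheses that [1, Theorem 3] omits.

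**Theorem 3.** *Let $\epsilon>0$, and let $j,k,n$ be integers with $k\ge1$, $0\le j\le k$ and $n\ge2ke^{64\epsilon}$. There is a set $V$ of three predefined points with the following property. Suppose users report independently through any mechanism that is $\epsilon$-Geo-I for $d_{\mathcal T}$ or for $d$, and the server runs any algorithm, even an offline one. Then some instance with $k$ tasks, $n$ workers, $\eta=0$ and $\mathrm{OPT}=j$ has*
$$\mathbb E[d(M_{\mathcal A})]\ge\frac{k}{128\epsilon}\ln\frac n{2k}.$$

*Proof.* Let $\Delta=\frac1{64\epsilon}\ln\frac n{2k}\ge1$, and take $V=\{-1,0,\Delta\}$ on a line. Since $2^D<4(\Delta+1)\le8\Delta$, all distances in either metric are below $32\Delta$. Place $j$ tasks at $-1$ and the other tasks at $0$. Place a uniformly random set $S$ of $k$ workers at $0$ and the other workers at $\Delta$. For every $S$, the optimum is $j$.

Fix the tree, and let $U$ be the set of $k$ workers that the server uses. Exchanging the locations of two workers $w,w'$ changes the probability of any outcome by a factor of at most $e^{64\epsilon\Delta}=n/(2k)$. This exchange is a bijection from the sets $S$ containing $w$ to those containing $w'$. Hence
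$$\Pr[w\in S\mid U]\le\frac n{2k}\Pr[w'\in S\mid U].$$
The average of $\Pr[w'\in S\mid U]$ over all $n$ workers $w'$ is $k/n$, so $\Pr[w\in S\mid U]\le\frac12$.

Thus, in expectation, at least $k/2$ of the workers in $U$ are at $\Delta$, and each of them travels at least $\Delta$. Averaging over the tree, some fixed $S$ has expected cost at least $k\Delta/2$. □

**Condition (A).** Take $\epsilon=1$ and $n=\lceil2e^{64}\rceil k$, so that (B) holds. With $j=0$ the ratio is infinite. With $j=1$ it is at least $k/2$, whereas the printed bound is $O(\log^2k)$.

The rounding error cannot be omitted from (A) either. Let $V=\{-1,0\}$, with one task at $0$ and workers at $1$ and $\Lambda>1$. Both workers round to $0$, so the server cannot tell them apart. For one of their two labelings the expected cost is at least $\Lambda/2$, although $\mathrm{OPT}=k=1$.

**Condition (B).** Take $j=k$, so that (A) holds. The ratio is at least $\frac1{128\epsilon}\ln\frac n{2k}$, which exceeds the printed bound by an unbounded factor whenever (B) fails. For $N=3$, condition (B) is therefore the exact threshold up to constants.

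**Relation to the Original Proof.** These examples correspond to two steps of [1]. Its Lemma 2 bounds the expected distance from a report of $u$ to a leaf $v$ by a multiple of $d_{\mathcal T}(u,v)$, which fails for $u=v$. Its Eq. (16) applies an estimate for fixed pairs to the pairs of $M_{\mathcal A}$, which depend on the noise. The term $\ln(n/k)$ in (3) pays for this dependence.

## V. Related Work

**Online Minimum Bipartite Matching.** For adversarial order, Meyerson et al. [4] obtain ratio $O(\log^3k)$ by randomized greedy assignment on HSTs, and Bansal et al. [9] obtain $O(\log^2k)$. For random order, Raghvendra [10] obtains $2H_k-1$ on all metrics with a primal-dual algorithm, which is not the greedy algorithm of [1].

The closest precedents for Lemma 1 are the linear bounds for random-order greedy on general metrics, due to Caragiannis et al. [5] and to Gairing and Klimm [6]. The idea of inducting on the first arrival and repairing a reference matching comes from that work. In a general metric the repair can increase the cost, and Charikar et al. [11] show that the ratio can be $\Omega(k/\sqrt{\log k})$. Our observation is that in an ultrametric the repair never increases the cost. We have not seen this stated elsewhere.

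For the uniform metric, a special ultrametric, Duppala et al. [12] show that randomized greedy has ratio exactly $(1+1/k)(H_{k+1}-1)$ and that no algorithm does better. So the factor $H_k$ in Lemma 1 is within 1 of optimal.

**Privacy-Preserving Task Assignment.** Geo-Indistinguishability is due to Andrés et al. [2], and its general metric form to Chatzikokolakis et al. [8]. Other schemes for private online assignment include [13] and [14]. The scheme analyzed here is entirely that of [1], and we know of no other proof of its competitive ratio.

Additive accounting for noise is standard in private offline matching; see Sealfon [15] and Hu et al. [16]. The use of Jensen's inequality in Lemma 2 is the usual proof of a maximal inequality. Theorem 3 is a standard indistinguishability argument, and [16] uses a similar exchange of locations for a lower bound with equally many points on both sides.

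## VI. Conclusion

The utility of the scheme of [1] rests on two facts. A greedy step in an ultrametric never makes the remaining instance more expensive, and a report has a bounded exponential moment. With the standard tree embedding, these facts bound the cost on every instance of the model. For $\epsilon\le1$ they give the ratio $O(\epsilon^{-4}\log N\log^2k)$ under (A) and (B), and $O(\epsilon^{-1}\log N\log k)$ for users at distinct predefined points. Neither (A) nor (B) can be dropped.

## Appendix: The Embedding Bound

We recall the argument of [3] for (1). Let $x\ne y$ have their lowest common ancestor at level $i+1$, where $0\le i<D$. That cluster has diameter at most $2^{i+2}\le\ell_{i+1}$, which gives the first inequality.

For the second, list $V$ as $v_1,\dots,v_N$ in nondecreasing order of $a_s=\min\{d(v_s,x),d(v_s,y)\}$. Let $I_s=[a_s,\,a_s+d(x,y))$. Suppose $x$ and $y$ are first separated at level $i$, so that $d_{\mathcal T}(x,y)<2^{i+3}$. Let $v_s$ be the first point in $\pi$ within distance $\beta2^i$ of either of them. It is within that distance of exactly one, so $\beta2^i\in I_s$. Also $v_s$ precedes $v_1,\dots,v_{s-1}$ in $\pi$.

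For fixed $i$ and $s$, these two events are independent, with probabilities $|I_s\cap[2^{i-1},2^i)|/2^{i-1}$ and $1/s$. Therefore
$$\mathbb E[d_{\mathcal T}(x,y)]\le\sum_{s=1}^N\frac{16}{s}\sum_{i}\big|I_s\cap[2^{i-1},2^i)\big|\le16H_N\,d(x,y).$$
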